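# Estimating the complexity index of functional data on shrinking windows: rates and limit laws

Claude

*Autonomous unpublished manuscript*

**Abstract**

The complexity index of a random curve describes how its small-ball probability vanishes with the radius. Bongiorno, Goia and Vieu proved a root-$n$ central limit theorem for a minimum cosine-dissimilarity estimator computed on a fixed window of radii, which requires the volume model to be exact there. Here the model holds only in the limit, and the window is data-driven and shrinks to zero. For monomial volume terms, the estimator is asymptotically normal, with a distribution-free variance and at a rate that can be faster than root-$n$. For exponential volume terms, consistency and normality are obtained under conditions covering Gaussian processes in arbitrary seminorms. Lower bounds show that the rates are optimal among distance-based estimators in the exponential model and in part of the monomial one.

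**Keywords:** Functional data, Complexity index, Small ball probability, Degenerate U-statistics, Hypercontractivity.

## 1 Introduction

Let $X$ be a random element of a separable semi-metric space $(\mathcal F,d)$, where $d$ satisfies the triangle inequality, and put $p(\chi,h)=\mathbb P(d(X,\chi)\le h)$. The complexity of $X$ is commonly described through the factorization

$$p(\chi,h)\sim\psi(\chi)\,\phi(h)\quad\text{as }h\to0,\qquad \mathbb E[\psi(X)]=1. \tag{1}$$

The two standard specifications of the volume term are the monomial one, $\phi(h)=ch^{\theta}$, and the exponential one, $\phi(h)=C_1h^{\alpha}\exp(-C_2h^{-\beta})$. Their exponents are the complexity indexes.

Take independent copies $X_1,\dots,X_n$ of $X$, put $N=\binom n2$, and let

$$\phi_n(h)=\frac1N\sum_{i<j}\mathbb I_{\{d(X_i,X_j)\le h\}},\qquad \Phi(h)=\mathbb E[\phi_n(h)]=\mathbb E[p(X,h)]. \tag{2}$$

Building on [4], Bongiorno, Goia and Vieu [5] estimate the index by minimizing

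$$\Delta(\phi_n,\phi)=1-\frac{\langle g(\phi),g(\phi_n)\rangle^2}{\|g(\phi)\|^2\,\|g(\phi_n)\|^2} \tag{3}$$

over the parametric family. The inner product is that of $\mathcal L^2(\mathcal H)$, for a fixed interval $\mathcal H$ of radii. The working choice of $g$ is the identity in the monomial case and the logarithm in the exponential one. Their main theorem is root-$n$ asymptotic normality. It has three limitations.

First, its proof identifies $\Phi$ with $\phi$ on $\mathcal H$, and under (1) alone even consistency can fail. For a constant curve with uniform height in $[0,1]$, one has $\theta=1$ and $\Phi(h)=2h-h^2$. The derivative of $\langle\Phi,h^\theta\rangle/\|h^\theta\|$ at $\theta=1$ has the sign of the covariance of $2-h$ and $\log h$ under the weight $h^2dh$ on $\mathcal H$. This covariance is negative, so the estimator does not converge to $1$.

Second, if (1) is an equality on $\mathcal H$, the limit of $\sqrt n(\phi_n-\phi)$ is a random multiple of $\phi$. When $g$ is the identity, (3) is insensitive to this direction. The limiting variance is then zero, and the actual rate remains unknown.

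Third, for Gaussian processes, with $\phi$ the usual centred small-ball function of exponential type, $\Phi(h)\sim\phi(h/\sqrt2)=o(\phi(h))$. By Fatou's lemma, the normalization in (1) cannot hold.

This paper removes the three limitations for both families, by letting the window shrink.

The closest earlier work concerns the monomial case. Consistency and normality were extended to functional time series in [3]. The index is then the correlation dimension of [10], studied through U-statistics at fixed radii in [8]. Theiler [17] observed that the error can exceptionally be of order $1/n$, and Smith [16] analysed the bias–variance trade-off by treating the distances as independent. More recently, [7] proves strong consistency in $\mathbb R^q$ for shrinking radii with $n\Phi(h)\gg\log n$, and [9] expands the bias of fixed-radius likelihood estimators. The monomial results below need only $n^2\Phi(h)\to\infty$ and an integrable $\psi$. I know of no earlier shrinking-window limit law in the exponential case.

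Section 2 defines the estimators. Section 3 gives consistency and rates, with two auxiliary results on $\phi_n$ and on Gaussian measures. Section 4 contains the main theorem, and Section 5 the lower bounds.

## 2 Estimating the index on shrinking windows

Fix $b>1$ and put $J=[1/2,2b]$. Let $\Theta\subset(0,\infty)$ be a compact interval whose interior contains the true index, $\theta_0$ or $\beta_0$. The window is $[\hat h,b\hat h]$. As for Hill's estimator [13], the natural choice of $\hat h$ is an order statistic: the $k$-th smallest of the $N$ distances, denoted by $D_{(k)}$. Note that $D_{(k)}\le h$ if and only if $N\phi_n(h)\ge k$.

**Monomial case.** The assumption is the following.

**(M)** There is $\psi\ge0$ with $\mathbb E[\psi(X)]=1$ such that, as $h\to0$,
$$\varepsilon(h):=\sup_{t\in J}\mathbb E\left|\frac{p(X,th)}{\Phi(h)}-t^{\theta_0}\psi(X)\right|\longrightarrow0 .$$

By Scheffé's lemma, (M) follows from (1) whenever $\Phi\sim\phi$ and $\phi$ is regularly varying with index $\theta_0$. Unknown slowly varying factors are therefore allowed. In turn, (M) gives $\Phi(th)/\Phi(h)\to t^{\theta_0}$ uniformly on $J$.

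Let $\nu$ be Lebesgue measure on $[1,b]$ and $f_\theta(t)=t^\theta$. From now on, inner products are taken in $\mathcal L^2(\nu)$. The minimizer of (3) on the window, with $g$ the identity, is

$$\theta_n\in\arg\max_{\theta\in\Theta}\ \langle\phi_n(\hat h\,\cdot),f_\theta\rangle^2/\|f_\theta\|^2 . \tag{4}$$

The window is required to satisfy:

**(W)** $\hat h/h_n\to1$ in probability, for a deterministic $h_n\to0$ with $k_n:=N\Phi(h_n)\to\infty$.

**Exponential case.** Let $\phi(h)=C_1h^{\alpha_0}\exp(-C_2h^{-\beta_0})$, with all four parameters unknown. No factorization is assumed. Three conditions will be used.

**(E$_0$)** $\log\Phi(th)/\log\Phi(h)\to t^{-\beta_0}$ as $h\to0$, for every $t>0$.

**(E)** $r(h):=\sup_{0<s\le2bh}|\log(\Phi(s)/\phi(s))|\to0$ as $h\to0$.

**(D$_\kappa$)** $\mathbb E[p(X,h)^2]\le C_0\Phi(h)^\kappa$ for small $h$, where $\kappa\in[1,2]$.

Condition (D$_1$) always holds, and (D$_2$) means that $p(X,h)/\Phi(h)$ is bounded in $L^2$. Proposition 2 shows that every Gaussian process satisfies (D$_{8/5}$).

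Here $\hat h=D_{(k)}$, and $\nu$ is counting measure on a fixed grid $1=t_1<\dots<t_m=b$, with $m\ge4$. Put $y_n(t)=\log\phi_n(t\hat h)$. Let $\Pi$ be the projection on the orthogonal complement of $\{1,\log t\}$, and let $f_\beta=-\Pi t^{-\beta}$. Minimizing (3) with $g=\log$ over $C_1,C_2>0$, $\alpha\in\mathbb R$ and $\beta\in\Theta$ gives

$$\beta_n\in\arg\max_{\beta\in\Theta}\ \langle \Pi y_n,f_\beta\rangle^2/\|f_\beta\|^2 . \tag{5}$$

Since (3) does not determine the scale of $\log\phi$, define $\alpha_n$ as the coefficient of $\log t$ in the least squares fit of $y_n$ by $1,\log t,t^{-\beta_n}$.

By Rolle's theorem, a nonzero function $\sum_iP_i(z)e^{\mu_iz}$, with polynomials $P_i$ and distinct real $\mu_i$, has at most $\sum_i(1+\deg P_i)-1$ real zeros, counted with multiplicity. Taking $z=\log t$ shows that $1,\log t,t^{-\beta},t^{-\beta'}$ are linearly independent on the grid when $\beta\neq\beta'$. The same is true of
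$$x_1=1,\qquad x_2=\log t,\qquad x_3=t^{-\beta_0},\qquad x_4=t^{-\beta_0}\log t .$$
Let $W_1,\dots,W_4$ be the dual basis of their span, so that $\langle W_i,x_l\rangle=\delta_{il}$.

**Tools.** Put $H_h(\chi,\chi')=\mathbb I_{\{d(\chi,\chi')\le h\}}-p(\chi,h)-p(\chi',h)+\Phi(h)$. Hoeffding's decomposition reads

$$\phi_n(h)=\frac2n\sum_{i}p(X_i,h)-\Phi(h)+R_n(h),\qquad R_n(h)=\frac1N\sum_{i<j}H_h(X_i,X_j). \tag{6}$$

It yields

$$\mathbb E[R_n(h)^2]\le\frac{\Phi(h)}N,\qquad \operatorname{Var}\phi_n(h)\le\frac4n\mathbb E[p(X,h)^2]+\frac{\Phi(h)}N. \tag{7}$$

Each indicator in (2) is independent of the family of those sharing no index with it, and fewer than $2n$ share one. The Chen–Stein bound [2, Theorem 1] therefore gives

$$d_{TV}\big(N\phi_n(h),\ \mathrm{Poisson}(N\Phi(h))\big)\le 4n\,\mathbb E[p(X,h)^2]/\Phi(h). \tag{8}$$

One deterministic lemma handles both (4) and (5). In it, $\theta$ stands for either index and a dot denotes differentiation in $\theta$. Let $\dot f_\theta^\perp$ be the component of $\dot f_\theta$ orthogonal to $f_\theta$, and put
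$$w_\theta=\dot f_\theta^\perp/\|\dot f_\theta^\perp\|^2 .$$
In the exponential case, $w_{\beta_0}=W_4$.

**Lemma 1** *There are $c,C>0$, locally uniform in $\theta_0$, with the following property. If $\|e\|_1:=\int|e|\,d\nu\le c$, every maximizer $\hat\theta$ of $\langle f_{\theta_0}+e,f_\theta\rangle^2/\|f_\theta\|^2$ over $\Theta$ satisfies*
$$|\hat\theta-\theta_0-\langle w_{\theta_0},e\rangle|\le C\|e\|_1^2 .$$

**Proof of Lemma 1** Put $u_\theta=f_\theta/\|f_\theta\|$, $F(\theta)=\langle u_{\theta_0},u_\theta\rangle$ and $E(\theta)=\langle e,u_\theta\rangle/\|f_{\theta_0}\|$. The criterion is proportional to $(F+E)^2$. The map $\theta\mapsto u_\theta$ is smooth in the supremum norm, so $E,E',E''$ are $O(\|e\|_1)$ uniformly on $\Theta$. Moreover
$$F(\theta_0)=1,\qquad F'(\theta_0)=0,\qquad F''(\theta_0)=-\|\dot u_{\theta_0}\|^2<0,$$
and $|F|<1$ elsewhere, by linear independence.

Choose an open interval $I\subset\Theta$ around $\theta_0$ on which $F\ge1/2$ and $F''\le F''(\theta_0)/2$. Outside $I$, $|F|$ is bounded away from $1$. Hence, for small $\|e\|_1$, one has $\hat\theta\in I$ and $F'(\hat\theta)+E'(\hat\theta)=0$. This equation first gives $\hat\theta-\theta_0=O(\|e\|_1)$. Taylor's formula then gives
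$$\|\dot u_{\theta_0}\|^2(\hat\theta-\theta_0)=E'(\theta_0)+O(\|e\|_1^2).$$
The claim follows from $\dot u_\theta=\dot f_\theta^\perp/\|f_\theta\|$. Local uniformity holds by continuity and compactness. ∎

## 3 Weak consistency and rates

In the exponential case, put
$$L_n=\log\frac Nk,\qquad v_n^2=\frac1k+\frac1n\Big(\frac Nk\Big)^{2-\kappa}.$$
Under (E), let $h_n$ be the solution near zero of $N\phi(h_n)=k$, and let $r_n=r(h_n)$. Then $h_n\sim(C_2/L_n)^{1/\beta_0}$.

**Theorem 1**

*(i) Under (M) and (W),*
$$\theta_n-\theta_0=O_P\big(k_n^{-1/2}+\varepsilon(h_n)\big).$$
*Moreover, under (M), $\hat h=D_{(k)}$ satisfies (W) with $k_n\sim k$ whenever $k\to\infty$ and $k/N\to0$.*

*(ii) Assume (D$_\kappa$), $k/N\to0$ and $v_n\to0$. Under (E$_0$), $\beta_n\to\beta_0$ in probability. Under (E),*
$$\alpha_n-\alpha_0=O_P(v_n+r_n),\qquad \beta_n-\beta_0=O_P\big((v_n+r_n)/L_n\big).$$

Part (i) rests on the next result. It shows that the surrogate density affects $\phi_n$, to first order, only through a random factor that (4) ignores.

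**Proposition 1** *Assume (M). Then $\sup_\chi p(\chi,h)^2=o(\Phi(h))$ as $h\to0$. Furthermore, with $\Psi_n=\frac2n\sum_i\psi(X_i)-1$, for every $t\in J$,*

$$\frac{\phi_n(th)}{\Phi(h)}=\Psi_n\,t^{\theta_0}+\frac{R_n(th)}{\Phi(h)}+\ell_{n,h}(t),\qquad \mathbb E|\ell_{n,h}(t)|\le3\varepsilon(h). \tag{9}$$

Part (ii) applies to Gaussian processes through the following inequality.

**Proposition 2** *Let $X$ be Gaussian in a separable Banach space, and let $d$ be induced by a continuous seminorm. Then, for all $h>0$,*
$$\mathbb E[p(X,h)^2]\le\Phi(h)^{8/5}.$$

When $\kappa\ge3/2$, the condition $v_n\to0$ is equivalent to $k\to\infty$. Thus, for Gaussian processes satisfying (E$_0$), $\beta_n$ is consistent for every $k\to\infty$ with $k/N\to0$. Classical hypercontractivity gives only the exponent $4/3$, which is below this threshold. The exponent $8/5$ is obtained by running Gross's argument [11] with the improved logarithmic Sobolev inequality of Fathi, Indrei and Ledoux [18].

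In part (i), the condition $k_n\to\infty$ cannot be dropped. If $k_n$ is bounded, (8) and Proposition 1 show that $\phi_n(2bh_n)=0$ with probability bounded away from zero, and the window then contains no information.

**Proof of Theorem 1**

*Part (i).* Put $S_n(t)=R_n(th_n)/\Phi(h_n)$ and $\ell_n=\ell_{n,h_n}$. By (7), (9) and Fubini's theorem,
$$\|S_n\|_{L^2(J)}=O_P(k_n^{-1/2}),\qquad \|\ell_n\|_{L^1(J)}=O_P(\varepsilon(h_n)).$$
Both $\zeta=\hat h/h_n$ and $\Psi_n$ tend to $1$ in probability. With probability tending to one, $t\mapsto\phi_n(t\hat h)$ is therefore proportional on $[1,b]$ to $f_{\theta_0}+e$, where
$$e(t)=(\Psi_n\zeta^{\theta_0})^{-1}(S_n+\ell_n)(\zeta t).$$
Extend $w=w_{\theta_0}$ by zero outside $[1,b]$. Dilations are continuous in $L^2$, so $\zeta^{-1}w(\cdot/\zeta)\to w$ in $L^2(J)$, in probability. Lemma 1, a change of variable and the Cauchy–Schwarz inequality now give

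$$\theta_n-\theta_0=\langle w,S_n\rangle+o_P(k_n^{-1/2})+O_P(\varepsilon(h_n)). \tag{10}$$

This proves the rate.

For $\hat h=D_{(k)}$, take $h_n=\inf\{h:\Phi(h)\ge k/N\}$. For $t<1$ one has $\Phi(th_n)<k/N\le\Phi(h_n)$, so regular variation gives $k_n\sim k$. By (7) and (9), $N\phi_n(th_n)/k\to t^{\theta_0}$ in probability for each $t\in J$. Hence $\hat h/h_n\to1$ in probability.

*Part (ii), under (E$_0$).* By (7) and (D$_\kappa$), for all small $h$ with $\Phi(h)\ge k/(2N)$,

$$\operatorname{Var}\frac{\phi_n(h)}{\Phi(h)}\le\frac{8C_0}n\Big(\frac Nk\Big)^{2-\kappa}+\frac1{N\Phi(h)}\le Cv_n^2 . \tag{11}$$

Let $a_n=\inf\{h:\Phi(h)\ge k/N\}$. Since $\Phi(ta_n)<e^{-L_n}\le\Phi(a_n)$ for $t<1$, condition (E$_0$) gives $-\log\Phi(ta_n)/L_n\to t^{-\beta_0}$ for all $t>0$. For $t\ge1$, (11) shows that the same limit holds in probability with $\phi_n$ in place of $\Phi$. In particular, $\mathbb P(\hat h\le ta_n)\to1$ for $t>1$. For $t<1$, Markov's inequality gives
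$$\mathbb P(\hat h\le ta_n)\le e^{L_n}\Phi(ta_n)\to0 .$$
Thus $\hat h/a_n\to1$ in probability. Monotonicity of $\phi_n$, together with $\phi_n(\hat h)\ge e^{-L_n}$ when $j=1$, yields $-y_n(t_j)/L_n\to t_j^{-\beta_0}$ for every $j$. So $\Pi y_n/L_n=f_{\beta_0}+o_P(1)$, and Lemma 1 gives consistency.

*Part (ii), under (E).* Put $\eta_n=v_n+r_n$ and $\xi_n=\log(\phi_n/\phi)$. The function $\phi$ increases near zero. For fixed real $s$, define $h_n(s)$ there by $N\phi(h_n(s))=ke^{s\eta_n}$; then $h_n(s)\sim h_n$. By (11) and Chebyshev's inequality, for $M\ge2$ and $t\in[1,b]$,

$$\limsup_n\mathbb P\big(|\xi_n(th_n(s))|\ge M\eta_n\big)\le C/M^2, \tag{12}$$

where $C$ does not depend on $s,t,M$. Since $\{\hat h\le h_n(s)\}=\{\xi_n(h_n(s))\ge-s\eta_n\}$, it follows that

$$\liminf_n\mathbb P\big(h_n(-M)<\hat h\le h_n(M)\big)\ge1-2C/M^2 . \tag{13}$$

For small $h\le h'$ and $t\in[1,b]$, the form of $\phi$ gives $1\le\phi(th')/\phi(th)\le\phi(h')/\phi(h)$. Therefore, on the event $h_n(s)\le\hat h\le h_n(s')$,

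$$\xi_n(th_n(s))-(s'-s)\eta_n\le\xi_n(t\hat h)\le\xi_n(th_n(s'))+(s'-s)\eta_n . \tag{14}$$

By (12)–(14), the vector $\hat\xi=(\xi_n(t_j\hat h))_{j\le m}$ is $O_P(\eta_n)$. Also, $\lambda_n=C_2\hat h^{-\beta_0}$ satisfies $\lambda_n/L_n\to1$ in probability.

For some random constant $c_n$,
$$y_n=c_n+\alpha_0\log t-\lambda_nt^{-\beta_0}+\hat\xi .$$
Hence $\Pi y_n/\lambda_n=f_{\beta_0}+\Pi\hat\xi/\lambda_n$, and Lemma 1 gives

$$\lambda_n(\beta_n-\beta_0)=\langle W_4,\hat\xi\rangle+O_P(\eta_n^2/L_n). \tag{15}$$

Expanding $t^{-\beta_n}$ around $\beta_0$ turns the expression for $y_n$ into
$$y_n=c_n+\alpha_0\log t-\lambda_nt^{-\beta_n}+\big(\hat\xi-\langle W_4,\hat\xi\rangle x_4\big)+O_P(\eta_n^2/L_n).$$
In the least squares fit of the bracketed vector by $x_1,x_2,x_3$, the coefficient of $x_2$ is $\langle W_2,\hat\xi\rangle$. Replacing $x_3$ by $t^{-\beta_n}$ changes it by $O_P(\eta_n|\beta_n-\beta_0|)$. Thus

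$$\alpha_n-\alpha_0=\langle W_2,\hat\xi\rangle+O_P(\eta_n^2/L_n). \tag{16}$$

The stated rates follow from (15) and (16). ∎

**Proof of Proposition 1** Let $B$ be the closed ball with centre $\chi$ and radius $h$. Any two of its points are within distance $2h$, so
$$p(\chi,h)^2\le\mathbb E[\mathbb I_B(X)\,p(X,2h)]\le\Phi(h)\big(2^{\theta_0}\mathbb E[\mathbb I_B(X)\psi(X)]+\varepsilon(h)\big).$$
The last factor is bounded, hence $\sup_\chi p(\chi,h)\to0$. Since $\psi(X)$ is integrable, that factor then tends to zero uniformly in $\chi$. This is the first claim.

For the second, put $\delta(\chi)=p(\chi,th)/\Phi(h)-t^{\theta_0}\psi(\chi)$. By (6), identity (9) holds with $\ell_{n,h}(t)=\frac2n\sum_i\delta(X_i)-\mathbb E[\delta(X)]$, and $\mathbb E|\delta(X)|\le\varepsilon(h)$. ∎

**Proof of Proposition 2** Let $X_0,X_1,X_2$ be independent copies of $X$, and put $Y_i=(X_i-X_0)/\sqrt2$. The pair $(Y_1,Y_2)$ is centred Gaussian, and its cross-covariance is half the common covariance. Moreover
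$$\Phi(h)=\mathbb P(\|Y_1\|\le h/\sqrt2),\qquad \mathbb E[p(X,h)^2]=\mathbb P(\|Y_1\|\vee\|Y_2\|\le h/\sqrt2).$$
The seminorm is a countable supremum of absolute values of continuous linear functionals. Keeping finitely many of them and passing to the limit, it suffices to prove

$$\mathbb P(Z\in K,\ Z'\in K)\le\gamma(K)^{8/5}. \tag{17}$$

Here $\gamma$ is a finite-dimensional standard Gaussian measure, $Z,Z'$ are jointly Gaussian with law $\gamma$ and cross-covariance $\frac12\mathrm{Id}$, and $K$ is a closed symmetric convex set with nonempty interior.

Consider the Ornstein–Uhlenbeck flow
$$u_t(z)=\int\mathbb I_K\big(e^{-t}z+\sqrt{1-e^{-2t}}\,z'\big)\,d\gamma(z').$$
The left side of (17) equals $\|u_T\|_{L^2(\gamma)}^2$, where $e^{-2T}=1/2$. For $t>0$, $u_t$ is smooth, positive and even, and it is log-concave by Prékopa's theorem. Put $q(t)=1+e^{4t}/4$, and let $\mu_t$ be the probability measure proportional to $u_t^{q(t)}\gamma$.

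The measure $\mu_t$ is centred and has a log-concave density with respect to $\gamma$. By the Brascamp–Lieb inequality [6], $\operatorname{Var}_{\mu_t}G\le\int|\nabla G|^2d\mu_t$ for smooth $G$. By [18, Theorem 1], every centred probability measure $\mu=f\gamma$ with this property satisfies
$$\mathrm H(\mu):=\int f\log f\,d\gamma\ \le\ \frac14\int\frac{|\nabla f|^2}f\,d\gamma=:\frac14\,\mathrm I(\mu).$$

For $t>0$ the spatial derivatives of $u_t$ are bounded, and $|\nabla u_t|^2\le C_tu_t$ by the Cauchy–Schwarz inequality. One may therefore differentiate under the integral and integrate by parts. Since $q'=4(q-1)$, this gives
$$\frac d{dt}\log\|u_t\|_{L^{q(t)}(\gamma)}=\frac{q'\,\mathrm H(\mu_t)-(q-1)\,\mathrm I(\mu_t)}{q^2}\le0 .$$
Now $q(0)=5/4$ and $q(T)=2$, while $0\le u_t\le1$ and $u_t\to\mathbb I_K$ in $L^1(\gamma)$ as $t\to0$. Hence $\|u_T\|_{L^2(\gamma)}\le\gamma(K)^{4/5}$, which is (17). ∎

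## 4 Asymptotic normality

In the monomial case, define
$$\sigma^2(\theta)=\int_1^b\!\!\int_1^b w_\theta(s)\,w_\theta(t)\,\min(s,t)^\theta\,ds\,dt .$$
This function is continuous. It is positive, because it equals $(\int_1^bw_\theta)^2+\int_1^b(\int_s^bw_\theta)^2\,d(s^\theta)$.

**Theorem 2**

*(i) Under (M) and (W),*
$$\theta_n-\theta_0=\frac{\sigma(\theta_0)}{\sqrt{k_n}}\,Z_n+O_P(\varepsilon(h_n)),\qquad Z_n\xrightarrow{d}\mathcal N(0,1).$$
*In particular, if $\hat h=D_{(k)}$ with $k\to\infty$, $k/N\to0$ and $\sqrt k\,\varepsilon(h_n)\to0$, then*
$$\sqrt k\,(\theta_n-\theta_0)/\sigma(\theta_n)\xrightarrow{d}\mathcal N(0,1).$$

*(ii) Assume (E) and (D$_\kappa$) with $\kappa>3/2$. Let $k\to\infty$, $k=o(n^{(2\kappa-3)/(\kappa-1)})$ and $\sqrt k\,r_n\to0$. Then*
$$\sqrt k\,\big(\alpha_n-\alpha_0,\ L_n(\beta_n-\beta_0)\big)\xrightarrow{d}\big(W_2(1),W_4(1)\big)\,Z,\qquad Z\sim\mathcal N(0,1),$$
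*and both $W_2(1)$ and $W_4(1)$ are nonzero. For Gaussian $X$ as in Proposition 2, (D$_{8/5}$) is automatic and the growth condition reads $k=o(n^{1/3})$.*

The limiting variances depend only on the index ($\theta_0$ or $\beta_0$) and on $\nu$. Plugging in the estimate thus gives confidence intervals, with no estimation of $\psi$ or of a covariance operator. No rate needs to be assumed in (M) or (E): the bias conditions hold for every $k$ that diverges slowly enough. Known remainders make the admissible range explicit.

**Monomial remainder $\varepsilon(h)=O(h^\rho)$.** Comparing dyadic radii gives $\Phi(h)\asymp h^{\theta_0}$. Normality holds for $k=o(n^{4\rho/(2\rho+\theta_0)})$, and $k\asymp n^{4\rho/(2\rho+\theta_0)}$ gives

$$\theta_n-\theta_0=O_P\big(n^{-2\rho/(2\rho+\theta_0)}\big). \tag{18}$$

This is faster than root-$n$ when $\theta_0<2\rho$.

For example, let $X$ have $q$ orthonormal components in $L^2[0,1]$, with a joint score density in the Sobolev space $H^2(\mathbb R^q)$. By Plancherel's theorem, averaging this density over balls of radius $h$ changes it by $O(h^2)$ in $L^2$. The Cauchy–Schwarz inequality then gives (M) with $\theta_0=q$ and $\rho=2$. For the noiseless version of the two-dimensional process simulated in [5], the rate is $n^{-2/3}$.

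**Exponential remainder $r(h)=O(h^\rho)$.** Take $\kappa=1$ and $k=\lfloor n^{3/2}\rfloor$ in Theorem 1. With no further assumption, and without knowing $\rho$,

$$\beta_n-\beta_0=O_P\big((\log n)^{-1-\rho/\beta_0}\big). \tag{19}$$

If $\kappa>3/2$, normality holds for $k=o((\log n)^{2\rho/\beta_0})$.

For the Brownian bridge in $L^2[0,1]$, the series in [1] gives $\mathbb P(\|X\|\le h)=\sqrt{8/\pi}\,e^{-1/(8h^2)}(1+O(h^2))$. Hence $\beta_0=\rho=2$, and any diverging $k=o(\log^2n)$ is admissible.

For Brownian motion in the supremum norm, the classical series (see [15]) gives $\Phi=\phi\,(1+O(\phi^8))$. If $b\le2$, then $r_n=O(\sqrt{k/N})$, and any diverging $k=o(n^{1/3})$ is admissible.

**Proof of Theorem 2**

*Part (i).* The following case of the normal limit theorem of Jammalamadaka and Janson [14] will be used. Let $G_n$ be bounded symmetric kernels with $\mathbb E[G_n(\chi,X)]=0$ for all $\chi$, and put $s_n^2=N\,\mathbb E[G_n(X_1,X_2)^2]$. If

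$$\sup|G_n|=o(s_n)\qquad\text{and}\qquad\sup_\chi\mathbb E|G_n(\chi,X)|=o(s_n/n), \tag{20}$$

then $s_n^{-1}\sum_{i<j}G_n(X_i,X_j)\to\mathcal N(0,1)$ in distribution.

Take $G_n=\int_1^bw(t)H_{th_n}\,dt$, so that $\langle w,S_n\rangle=k_n^{-1}\sum_{i<j}G_n(X_i,X_j)$. Direct computation gives
$$\mathbb E[H_hH_{h'}]=\Phi(h\wedge h')-2\,\mathbb E[p(X,h)p(X,h')]+\Phi(h)\Phi(h').$$
By Proposition 1, the last two terms are $o(\Phi(h_n))$ uniformly in $h,h'\in[h_n,bh_n]$. Hence $s_n^2\sim k_n\sigma^2(\theta_0)\to\infty$.

The first condition in (20) holds because $|G_n|\le2\|w\|_1$. For the second, Proposition 1 gives
$$\sup_\chi\mathbb E|G_n(\chi,X)|\le4\|w\|_1\sup_\chi p(\chi,bh_n)=o\big(\Phi(h_n)^{1/2}\big)=o(s_n/n).$$
Therefore $\sqrt{k_n}\,\langle w,S_n\rangle\to\mathcal N(0,\sigma^2(\theta_0))$, and (10) gives the expansion. The studentized statement follows from Theorem 1 and Slutsky's lemma.

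*Part (ii).* The growth condition on $k$ is equivalent to each of

$$n(k/N)^{\kappa-1}\to0,\qquad n^{-1}(N/k)^{2-\kappa}=o(1/k). \tag{21}$$

In particular, $\sqrt k\,\eta_n\to1$. Put $Z_n=N(\phi_n-\Phi)(h_n)/\sqrt k$. By (D$_\kappa$) and (21), the bound (8) at $h_n$ tends to zero. Since $N\Phi(h_n)\sim k\to\infty$, it follows that $Z_n\to\mathcal N(0,1)$ in distribution.

The next step is to show that, for each fixed $s$,

$$\sqrt k\,\xi_n(t_jh_n(s))=Z_n\,\mathbb I_{\{j=1\}}+o_P(1). \tag{22}$$

For $j\ge2$, one has $N\Phi(t_jh_n(s))/k\to\infty$. The variance in (11) is then $o(1/k)$, and $r_n=o(k^{-1/2})$, which proves (22).

For $j=1$, let $h\le h'$ be the radii $h_n$ and $h_n(s)$ in increasing order. Both $\Phi(h)$ and $\Phi(h')$ are equivalent to $k/N$. Hoeffding's variance formula for the kernel $\mathbb I_{\{h<d\le h'\}}$ and (21) give
$$\operatorname{Var}\big(\phi_n(h')-\phi_n(h)\big)\le\frac4n\mathbb E[p(X,h')^2]+\frac{\Phi(h')-\Phi(h)}N=o(k/N^2).$$
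So $N(\phi_n-\Phi)(h_n(s))/\sqrt k=Z_n+o_P(1)$, and expanding the logarithm proves (22).

Now divide $[-M,M]$ into finitely many intervals of length at most $\delta$, and apply (14) and (22) on each. On the event in (13),
$$\big|\sqrt k\,\xi_n(t_j\hat h)-Z_n\mathbb I_{\{j=1\}}\big|\le\delta+o_P(1).$$
Since $\delta$ and $M$ are arbitrary, $\sqrt k\,\hat\xi=(Z_n,0,\dots,0)+o_P(1)$. Substituting in (15) and (16) gives the limit law.

It remains to prove that $W_i(1)\ne0$ for $i\in\{2,4\}$. By the zero count in Section 2, $W_i$ has at most three zeros in $(0,\infty)$. If $W_i(1)=0$, it therefore changes sign at most twice in $(1,b)$. Choose two distinct points, consisting of these sign changes and, if needed, auxiliary points larger than $b$. Let $Q$ be a nonzero combination of the three functions $x_l$, $l\ne i$, vanishing at both.

The zero count shows that these two zeros of $Q$ are simple and are its only ones. Thus $W_iQ$ has constant sign on $[1,b]$. Since $\langle W_i,Q\rangle=0$, this product vanishes on the whole grid. Every zero of $Q$ in $[1,b]$ is a zero of $W_i$, so $W_i$ has $m\ge4$ zeros, a contradiction. ∎

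## 5 Optimality of the rates

Fix $\rho>0$. Say that a law is *$\rho$-regular with volume $\phi$* on $(0,h_0]$ if
$$|\log(p(\chi,h)/\phi(h))|\le h^\rho$$
for all $h\le h_0$ and all $\chi$ in its support. Such a law satisfies (1) with $\psi\equiv1$. Changing the exponent below a small threshold is the device of Hall and Welsh [12] for independent observations. Here it has to be realized by a metric.

**Theorem 3** *Consider either of the following cases.*

*(i) Exponential volumes with $\alpha=0$ and indexes $\iota_0=\beta_0$ and $\iota_1=\beta_0-\tau_n$, where $\beta_0>0$ is arbitrary and $\tau_n$ is a suitable sequence with $\tau_n\sim\rho(2\log n)^{-1-\rho/\beta_0}$.*

*(ii) Monomial volumes with indexes $\iota_0=\theta_0$ and $\iota_1=\theta_0+\tau_n$, where $\theta_0\ge2$, $\theta_0>6\rho$ and $\tau_n=\rho\,n^{-2\rho/(2\rho+\theta_0)}$.*

*For all large $n$, there are two $\rho$-regular laws $P_0,P_1$ on $(C[0,1],\|\cdot\|_\infty)$ with these indexes such that every estimator $T_n$ based on $(d(X_i,X_j))_{i,j\le n}$ satisfies*
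$$\max_{l=0,1}P_l^{\otimes n}\big(|T_n-\iota_l|\ge\tau_n/2\big)\ge\frac14 .$$
*The radius $h_0$ does not depend on $n$, and the constants in the volume terms have positive limits.*

When $\psi\equiv1$, the constants in the proof of Theorem 1 are uniform over such sequences of laws. So the orders (19) and, in the stated range, (18) are attained and cannot be improved by any distance-based estimator.

**Proof of Theorem 3** The two error probabilities add up to at least one minus the total variation distance between the laws of the distance matrices. It suffices to bound this distance by $1/2$. By the Banach–Mazur theorem, every separable metric space embeds isometrically in $C[0,1]$, so any such space may be used.

Equip the circle $\mathbb T=\mathbb R/2\mathbb Z$ with the uniform law and the arc distance $|u-u'|\in[0,1]$. Let $V$ be a convex increasing bijection from an interval $[0,h_*]$ onto $[0,1]$. Its inverse is concave, so $d_V(u,u')=V^{-1}(|u-u'|)$ is a metric. Every ball of radius $h\le h_*$ has probability $V(h)$.

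*Case (i).* Write $\beta=\beta_0$, and define $h_0$ by $h_0^{-\beta}=1+1/\beta$. The function $V_0(h)=\exp(h_0^{-\beta}-h^{-\beta})$ is convex on $[0,h_0]$. Define $a$ by $V_0(a)=n^{-2}$, and put
$$\tau=\tau_n=\rho a^{\beta+\rho},\qquad \tilde\phi(h)=\exp\big(h_0^{-\beta}-a^{-\tau}h^{-(\beta-\tau)}\big).$$
Then $a\sim(2\log n)^{-1/\beta}$ and $a^{-\tau}\to1$.

Let $V_1=\tilde\phi$ on $[0,a]$ and $V_1=V_0$ on $[a,h_0]$. For large $n$ both pieces are convex. They agree at $a$, where the left derivative is the smaller one, so $V_1$ is convex. For $h\ge a$, the inequality $x^\tau-1\le(\tau/\rho)(x^\rho-1)$, valid for $x\ge1$ and $\tau\le\rho$, gives
$$\Big|\log\frac{V_1(h)}{\tilde\phi(h)}\Big|=h^{-\beta}\big((h/a)^\tau-1\big)\le a^{-\beta}\,\frac\tau\rho\,(h/a)^\rho=h^\rho .$$
Thus $d_{V_0}$ and $d_{V_1}$ define $\rho$-regular laws, with volumes $V_0$ and $\tilde\phi$.

Use the same uniform points in both models. The distance matrices coincide unless some pair is at arc distance less than $n^{-2}$. This has probability at most $N/n^2<1/2$.

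*Case (ii).* Write $\theta=\theta_0$, $a=n^{-2/(2\rho+\theta)}$ and $\tau=\rho a^\rho$. Define
$$V(h)=\max\{h^\theta,(ah)^{\theta/2}\}\ \text{ on }[0,1],\qquad V_l(h)=(h/a)^{\theta/2+l\tau}\ \text{ on }[0,a],\quad l=0,1.$$
These functions are convex, since $\theta\ge2$. Model $l$ is the uniform law on $\mathbb T^2$. Its metric is the maximum of $d_V$ in the first coordinate and $d_{V_l}$ in the second.

In model $0$, balls of radius $h\le1$ have probability $h^\theta$. In model $1$, they have probability $a^{-\tau}h^{\theta+\tau}$ for $h\le a$, and $h^\theta$ for $a\le h\le1$. Since $\tau\log(h/a)\le(\tau/\rho)(h/a)^\rho=h^\rho$, both laws are $\rho$-regular on $(0,1]$. Again $a^{-\tau}\to1$.

Condition on the first coordinates, and join two observations when their $d_V$-distance is less than $a$. All other distances are then known and are the same in both models. The expected number of edges is $Na^\theta$. Two edges share a vertex with probability at most $n^3a^{2\theta}$, which tends to zero because $\theta>6\rho$.

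When no edges share a vertex, the second-coordinate distances along the edges are independent, with distribution function $V_l$. Each has Kullback–Leibler divergence
$$2\tau/\theta-\log(1+2\tau/\theta)\le2\tau^2/\theta^2$$
between the two models. By the inequalities of Pinsker and Jensen, the total variation distance is at most
$$o(1)+\big(Na^\theta\tau^2/\theta^2\big)^{1/2}\le o(1)+\rho/\theta<1/2$$
for large $n$. ∎

## 6 Conclusions

On shrinking windows, the cosine-dissimilarity method gives consistent estimates and asymptotically valid confidence intervals under purely limiting assumptions on small balls. The number of close pairs takes the place of the sample size in the limit laws.

Some questions are not settled here. The optimality of (18) is proved only for $\theta_0\ge2$ and $\theta_0>6\rho$. The exponential lower bound concerns the small-ball model, and does not exclude faster rates when the process is known to be Gaussian. Noisy curves, and dependent ones as in [3], are not covered.
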